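```latex
\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathbf K}
\newcommand{\Bh}{\mathsf B}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Second-Moment Correction to the Sphere Bound for Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sphere bound for the unconstrained Gaussian channel depends only on the volume of a Voronoi cell. We determine how far it can be improved for a lattice whose normalized second moment (NSM) is also known. Consider the $n$-dimensional lattices whose NSM is at least $1+s/n$ times that of a ball. For fixed error probability and $0\le s\le e^n$, their best normalized log density (NLD) lies $\frac1{2n}\log(1+s)+O(\frac1n)$ below the sphere bound. For fixed NLD strictly between the critical NLD and capacity, and $s\le e^{\sqrt n}$, we find their best error probability up to a constant factor. In these two regimes, the typicality bound and Poltyrev's bound, as analyzed by Ingber, Zamir and Feder, turn out to be thresholds. Lattices that beat the first in density, or the second in error probability, by a factor tending to infinity are asymptotically optimal quantizers, and no bounded factor suffices. We also prove that every capacity-achieving sequence of white lattices is asymptotically optimal for quantization. This follows from a dimension-free inequality: for an even log-concave density whose covariance has bounded norm, the relative entropy to the standard Gaussian is at most a constant times the Bhattacharyya distance.
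\end{abstract}

\section{Introduction}

A lattice in $\R^n$ can serve as a channel code or as a quantizer. As a code for Poltyrev's unconstrained Gaussian channel \cite{Pol}, it is judged by its normalized log density (NLD) $\delta$ and its error probability. As a quantizer, it is judged by its normalized second moment (NSM) $G$. For both tasks the ideal Voronoi cell is a ball. This gives the capacity $\delta^*$ and the limiting NSM $\frac1{2\pi e}$, and random lattices approach the two together \cite{ELZ}. An individual good code, however, need not be a good quantizer. Appending one coarsely spaced coordinate ruins $G$ and hardly changes $\delta$.

Ingber, Zamir and Feder \cite{IZF} analyzed the coding problem precisely enough to detect such a change. They showed that the best NLD at error probability $\eps$ is
\begin{equation}\label{eq:IZF}
\delta^*-\sqrt{\frac1{2n}}\,Q^{-1}(\eps)+\frac{\log n}{2n}+O\!\left(\frac1n\right).
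\end{equation}
At fixed NLD between the critical NLD $\delta_{cr}$ and $\delta^*$, they showed that the best error probability has order $n^{-\mu/2}e^{-nE_{sp}(\delta)}$, where $\mu=e^{2(\delta^*-\delta)}$ and $E_{sp}$ is the sphere packing exponent. In both cases the converse is the sphere bound. They also evaluated two weaker achievability bounds. Their typicality bound misses the term $\frac{\log n}{2n}$ in \eqref{eq:IZF}, and Poltyrev's original bound has the prefactor $n^{-1/2}$ in place of $n^{-\mu/2}$.

In this paper we find how much the sphere bound can be strengthened when the NSM is given. The answer shows that the two weaker bounds describe the best lattices that are \emph{not} asymptotically optimal quantizers. We write $G=G_n^*(1+s/n)$, where $G_n^*$ is the NSM of a ball, and call $s$ the \emph{excess}. The results are as follows.

\subsection{New Finite-Dimensional Bounds}
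Define the \emph{redundancy} $\kappa\ge0$ of a lattice by letting $e^\kappa$ be the volume of its Voronoi cell divided by the volume of the ball with the same error probability. We prove two converses for lattices whose error probability is at most $\Pr\{\chi_n^2>n/2\}$, a number that tends to one:
\begin{equation}\label{eq:two}
\kappa\ge\tfrac12\log(1+s)-\log 500,
\qquad
1+\kappa\ge c\,\frac{s\log(eL)}{L}.
\end{equation}
Here $c>0$ is absolute, and $L$ is the largest directional variance of the cell, relative to a ball of equal volume. The first bound is matched by lattices made of widely spaced layers. The second shows that a large excess is much more costly when the cell has no long direction.

\subsection{Asymptotics at Fixed NLD}
For $\delta_{cr}<\delta<\delta^*$ and $s\le e^{\sqrt n}$, the best error probability of lattices with excess at least $s$ has order
\[
(1+s)^{(\mu-1)/2}\,n^{-\mu/2}e^{-nE_{sp}(\delta)}.
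\]
When $s$ is proportional to $n$, this is the order of Poltyrev's bound.

\subsection{Asymptotics at Fixed Error Probability}
For fixed $\eps$ and $s\le e^n$, the best NLD of lattices with excess at least $s$ is given by \eqref{eq:IZF} with $\log n$ replaced by $\log\frac n{1+s}$. When $s$ is proportional to $n$ the logarithmic term disappears, as it does in the typicality bound. At the other end, every sequence of lattices that attains \eqref{eq:IZF} has $G=G_n^*(1+O(1/n))$. We also show that the second bound in \eqref{eq:two} has the correct order when $L$ exceeds a constant and $s/L$ lies between $\log n$ and a constant times $n/\log L$.

\subsection{Volume-to-Noise Ratio}
For any capacity-achieving sequence of lattices, all but $o(n)$ principal variances of the Voronoi cell are asymptotically those of a ball of equal volume. If the lattices are white, meaning that the covariance of the cell is a multiple of the identity, then $G\to\frac1{2\pi e}$.

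\medskip
Section~\ref{sec:def} contains the definitions and Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:bounds} derives the finite-dimensional bounds. Sections~\ref{sec:nld} and~\ref{sec:eps} treat the two asymptotic regimes, Section~\ref{sec:vnr} the volume-to-noise ratio, and Section~\ref{sec:sum} concludes. The entropy inequality behind the second converse is proved in the Appendix.

\section{Definitions}\label{sec:def}

\subsection{Notation}
Logarithms are natural, $V_n$ is the volume of the unit ball, $Q$ is the standard Gaussian tail function, and $\Psi(x)=x-1-\log x$. The noise is $Z\sim N(0,\sigma^2I_n)$. A full-rank lattice $\Lambda$ with Voronoi cell $\V$ has
\[
\delta=-\tfrac1n\log|\V|,\qquad \reff=e^{-\delta}V_n^{-1/n},\qquad P_e(\Lambda)=\Pr\{Z\notin\V\}.
\]
We put $\delta^*=-\frac12\log(2\pi e\sigma^2)$, $\delta_{cr}=\delta^*-\frac12\log2$, $\mu=e^{2(\delta^*-\delta)}$ and $E_{sp}(\delta)=\frac12\Psi(\mu)$. We shall twice use the fact that, for $r>0$, the density $h$ of $n\log(\|Z\|/r)$ satisfies
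\begin{equation}\label{eq:h}
(\log h)'(u)=1-\frac{r^2}{n\sigma^2}e^{2u/n}.
\end{equation}

\subsection{Measuring the Gap from a Ball}
Let $P_e^{SB}(n,\delta)=\Pr\{\|Z\|>\reff\}$. This is increasing in $\delta$, and we write $\delta_\eps^{SB}(n)$ for the NLD at which it equals $\eps$.

\begin{defn}[Redundancy]
The redundancy $\kappa$ of $\Lambda$ at noise variance $\sigma^2$ is defined by $P_e(\Lambda)=P_e^{SB}(n,\delta+\kappa/n)$.
\end{defn}

Thus
\begin{equation}\label{eq:equiv}
P_e(\Lambda)\le\eps\iff\delta+\kappa/n\le\delta_\eps^{SB}(n).
\end{equation}

Let $U$ be uniform on $\V$. The NSM is $G(\Lambda)=e^{2\delta}\E\|U\|^2/n$. A ball minimizes this quantity among all bodies. Its NSM is $G_n^*=V_n^{-2/n}/(n+2)$, which lies in $[\frac1{2\pi e},\frac1{12}]$ and tends to $\frac1{2\pi e}$.

\begin{defn}[Excess and elongation]
The normalized covariance of $\Lambda$ is
\[
\K=\frac{n+2}{\reff^2}\,\E[UU^T]=\frac{e^{2\delta}}{G_n^*}\,\E[UU^T].
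\]
The excess is $s(\Lambda)=\tr\K-n=n(G/G_n^*-1)\ge0$. The elongation $L(\Lambda)\ge1$ is the largest eigenvalue of $\K$.
\end{defn}

These quantities are scale invariant, and a ball would give $\K=I$.

\begin{lem}\label{lem:diag}
In any orthonormal basis, and for any set $J$ of indices,
$s(\Lambda)\ge\sum_{i\in J}(\K_{ii}/2-1)$. In particular $L(\Lambda)\le2(1+s(\Lambda))$.
\end{lem}
\begin{IEEEproof}
If $\det T=1$, then $T\V$ has the same volume as $\V$, so $\tr(T\K T^T)\ge n$. Taking $T$ proportional to $\K^{-1/2}$ gives $\det\K\ge1$. By Hadamard's inequality $\sum_i\log\K_{ii}\ge0$, and hence $s(\Lambda)\ge\sum_i\Psi(\K_{ii})$. Finally $\Psi(x)\ge\max\{0,x/2-1\}$.
\end{IEEEproof}

\section{Previous Results}\label{sec:prev}

\subsection{Known Bounds for Coding}
The sphere bound \cite{Pol,TVZ,IZF} is the statement $\kappa\ge0$. The maximum likelihood (ML) bound \cite[Sec.~IV-B]{IZF} provides, for every $\delta$, a lattice with
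\begin{equation}\label{eq:ML}
P_e\le\E\min\{1,(\|Z\|/\reff)^n\}.
\end{equation}
The Berry--Esseen theorem and Stirling's formula give, as in \cite[Sec.~VI]{IZF},
\begin{equation}\label{eq:SBeps}
n\delta_\eps^{SB}(n)=n\delta^*-\sqrt{n/2}\,Q^{-1}(\eps)+\tfrac12\log n+O(1),
\end{equation}
uniformly for $\eps$ in compact subsets of $(0,1)$. The estimates in \cite[Sec.~V-A]{IZF} give
\begin{equation}\label{eq:tail}
\Pr\{\chi_n^2>n\rho\}=\Theta\big(n^{-1/2}e^{-n\Psi(\rho)/2}\big),
\end{equation}
uniformly for $\rho$ in compact subsets of $(1,\infty)$. The order $n^{-1/2}e^{-nE_{sp}}$ of Poltyrev's bound is derived in \cite[Sec.~V-G]{IZF}.

\subsection{Known Links with Quantization}
Zamir and Feder \cite{ZF} showed that optimal lattice quantizers are white and, with an argument of Poltyrev, that their NSM tends to $\frac1{2\pi e}$. Erez, Litsyn and Zamir \cite{ELZ} proved that some lattices are good for coding, quantization, packing and covering at once. The work closest to ours is by Ordentlich \cite{Ord}. He studies both $G$ and $P_e$ through the distribution of $\|U\|$, and shows that most lattices have $G=G_n^*(1+O(1/n))$. These are statements about optimal or random lattices. Our converses apply to an arbitrary given lattice.

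\subsection{Tools from Convex Geometry}
Our first converse uses a dimension-free estimate for polynomials, in the form of the comparison lemma of Nazarov, Sodin and Volberg. Carbery and Wright \cite{CW} proved closely related estimates.

\begin{theorem}[\cite{NSV}]\label{thm:NSV}
Let $U$ be uniform on a convex body in $\R^n$, and let $p$ be a real polynomial of degree $d\ge1$. For all $a>0$ and $y\ge1$,
\[
\Pr\{|p(U)|\ge(4y)^da\}\le\Pr\{|p(U)|\ge a\}^{y}.
\]
\end{theorem}

For the second converse we need to bound a relative entropy by a weaker distance. Meckes and Meckes \cite{MM} proved comparisons of this kind for log-concave densities, with constants that depend on $n$. Our dimension-free version builds on two known ideas. One is the coupling of F\"ollmer drifts, used by Lehec \cite{Leh} and by Eldan and Mikulincer \cite{EM} for other entropy inequalities. The other is Guan's control of large covariance eigenvalues \cite{Guan} along Eldan's stochastic localization \cite{Eld}.

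\section{Bounds for Finite Dimensional Lattices}\label{sec:bounds}

In this section $n\ge2$ and $\bar\eps_n=\Pr\{\chi_n^2>n/2\}$, so that $\bar\eps_n\to1$. The converses use only that $\V$ is a convex body symmetric about the origin.

\subsection{A Key Lemma}
Let $\theta(r)$ be the fraction of the sphere $\{\|x\|=r\}$ that lies in $\V$. The sector spanned by this part of the sphere also lies in $\V$. Hence $\theta$ is nonincreasing and $\theta(r)(r/\reff)^n\le1$. The lemma shows that a small redundancy forces a large sector.

\begin{lem}\label{lem:key}
If $P_e(\Lambda)\le\bar\eps_n$, there is a radius $r\le\reff$ with
$\theta(r)(r/\reff)^n\ge e^{-\kappa}/32$.
\end{lem}
\begin{IEEEproof}
Let $r_0=\reff e^{-\kappa/n}$. Then $P_e=\Pr\{\|Z\|>r_0\}$, so $r_0^2\ge n\sigma^2/2$. Let $h$ be the density of $n\log(\|Z\|/r_0)$ and put $\vartheta(u)=\theta(r_0e^{u/n})$. The probability of correct decoding equals both $\int_\R\vartheta h$ and $\int_{-\infty}^0h$. Therefore $\int_0^\infty\vartheta h=\int_{-\infty}^0(1-\vartheta)h$. By \eqref{eq:h}, $h(u)\le h(0)e^{u/2}$ for $u\ge0$ and $h(u)\ge h(0)e^u$ for $u\le0$. It follows that
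\begin{equation}\label{eq:bal}
\int_0^\infty\vartheta(u)e^{u/2}du\ge\int_{-\infty}^0(1-\vartheta(u))e^udu .
\end{equation}

Put $c=1/32$, and suppose that $\vartheta(u)\le ce^{-u}$ for all $u\le\kappa$. For $u\ge\kappa$, monotonicity and the volume of the sector give $\vartheta(u)\le\min\{ce^{-\kappa},e^{\kappa-u}\}$. The left side of \eqref{eq:bal} is then at most
\[
2c+\int_\R\min\{ce^{u/2-\kappa},e^{\kappa-u/2}\}du=2c+4\sqrt c<0.78 .
\]
The right side is at least $\int_{\log c}^0(e^u-c)du=1-c-c\log32>0.86$, a contradiction. So $\vartheta(u)e^u>c$ for some $u\le\kappa$, and we take $r=r_0e^{u/n}$.
\end{IEEEproof}

\subsection{The Corrected Sphere Bound}
\begin{theorem}\label{thm:conv1}
Every lattice with $P_e(\Lambda)\le\bar\eps_n$ satisfies $1+s(\Lambda)\le500^2e^{2\kappa}$. Equivalently,
\[
P_e(\Lambda)\ge P_e^{SB}\Big(n,\ \delta+\frac1n\log\frac{\sqrt{1+s(\Lambda)}}{500}\Big).
\]
\end{theorem}
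\begin{IEEEproof}
Scale the lattice and the noise so that $\reff=1$, and take $r\le1$ from Lemma~\ref{lem:key}. The probability that $re^{-1/n}<\|U\|<r$ is at least
\[
\theta(r)r^n(1-e^{-1})\ge\alpha,\qquad\text{where }\alpha=e^{-\kappa}/51 .
\]
On this shell the quadratic $p(x)=\|x\|^2-r^2(1-1/n)$ satisfies $|p|<1/n$. Theorem~\ref{thm:NSV} gives $\Pr\{|p(U)|\ge16y^2/n\}\le e^{-\alpha y}$ for $y\ge1$. Integrating,
\[
\E|p(U)|\le\frac{16}n+\frac{32}n\int_0^\infty ye^{-\alpha y}dy\le\frac{48}{n\alpha^2}.
\]
Hence $\E\|U\|^2\le1-\frac1n+\frac{48}{n\alpha^2}$, and
\[
1+s(\Lambda)=1+(n+2)\E\|U\|^2-n\le2+96\cdot51^2e^{2\kappa}\le500^2e^{2\kappa}.
\]
\end{IEEEproof}

\subsection{A Converse for Cells of Given Elongation}
\begin{theorem}\label{thm:conv2}
There is an absolute constant $C$ such that every lattice with $P_e(\Lambda)\le\bar\eps_n$ satisfies
\begin{align}
s(\Lambda)&\le C\,\frac{L(\Lambda)}{\log(eL(\Lambda))}\,(1+\kappa),\label{eq:c2a}\\
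\sum_{i=1}^n\min\{(\lambda_i-1)^2,1\}&\le C(1+\kappa),\label{eq:c2b}
\end{align}
where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\K$.
\end{theorem}

The proof rests on the following inequality. Let $\varphi$ be the standard Gaussian density on $\R^n$, let $D$ denote relative entropy, and let $\Bh(f)=-\log\int\sqrt{f\varphi}$ be the Bhattacharyya distance from $f$ to $\varphi$.

\begin{theorem}\label{thm:ent}
There is an absolute constant $C_1$ with the following property. If $f$ is an even log-concave probability density on $\R^n$ with covariance at most $LI$, where $L\ge1$, then
\[
D(f\|\varphi)\le C_1\frac{L}{\log(eL)}\,\Bh(f).
\]
\end{theorem}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

Two comments on this inequality:
\begin{itemize}
\item Every density satisfies $D(f\|\varphi)\ge2\Bh(f)$, by Jensen's inequality. For bounded $L$ the two quantities are therefore equivalent, uniformly in $n$.
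\item The dependence on $L$ has the right order, as $f=N(0,LI)$ shows.
\end{itemize}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv2}]
Scale so that $\reff=1$. Let $\|\cdot\|_\V$ be the norm with unit ball $\V$, and set
\[
f(x)=(2\pi)^{-n/2}e^{-\|x\|_\V^2/2}
=(2\pi)^{-n/2}\int_0^\infty\mathbf 1\{x\in\rho\V\}\,\rho e^{-\rho^2/2}d\rho .
\]
This function is even and log-concave. It is a probability density because $|\V|=V_n$. By the second expression, it is the density of $X=RU$, where $R^2\sim\chi^2_{n+2}$ is independent of $U$. So $X$ has covariance $\K$ and $\E\|X\|_\V^2=n$, which gives
\[
D(f\|\varphi)=\tfrac12\E\big[\|X\|^2-\|X\|_\V^2\big]=s(\Lambda)/2 .
\]
Take $r\le1$ from Lemma~\ref{lem:key}. On the cone generated by $\V\cap\{\|x\|=r\}$, both $\|x\|_\V$ and $\|x\|$ are at most $\|x\|/r$. Integrating over this cone gives $\int\sqrt{f\varphi}\ge\theta(r)r^n$. Thus $\Bh(f)\le\kappa+\log32$, and Theorem~\ref{thm:ent} yields \eqref{eq:c2a}.

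For \eqref{eq:c2b}, work in an eigenbasis of $\K$. Let $M$ be diagonal, with $M_{ii}=1$ if $\lambda_i\le2$ and $M_{ii}=(\lambda_i-1)^{-1/2}$ otherwise. Pass $X$ through the channel $x\mapsto Mx+(I-M^2)^{1/2}N$, where $N\sim\varphi$ is independent. The output density $\tilde f$ is even and log-concave, with covariance eigenvalues $\min\{\lambda_i,2\}$. The channel preserves $\varphi$, so $\Bh(\tilde f)\le\Bh(f)$ by data processing. Since a Gaussian maximizes entropy for a given covariance, Theorem~\ref{thm:ent} with $L=2$ gives
\[
\tfrac12\sum_i\Psi(\min\{\lambda_i,2\})\le D(\tilde f\|\varphi)\le2C_1(\kappa+\log32).
\]
It remains to note that $\Psi(x)\ge(x-1)^2/4$ on $(0,2]$.
\end{IEEEproof}

\subsection{An ML Bound for Layered Lattices}
We now adapt the argument behind \eqref{eq:ML} to lattices that lie on equally spaced hyperplanes.

\begin{theorem}\label{thm:ach}
Let $n\ge3$, $\delta\in\R$ and $b\ge0$, and put $r_b=\reff(1+b)^{-1/(n-1)}$. There is a lattice with NLD $\delta$ such that
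\begin{equation}\label{eq:layer}
s(\Lambda)\ge b^2/4-1,\qquad P_e(\Lambda)\le\E\min\{1,(\|Z\|/r_b)^{n-1}\}.
\end{equation}
Moreover, for each $\rho_0\in(1,2)$ there is a constant $C_0=C_0(\rho_0)$ such that, if $n\ge2/(2-\rho_0)$ and $r_b^2\le\rho_0n\sigma^2$, this lattice satisfies
\begin{equation}\label{eq:layerk}
\kappa\le\frac n{n-1}\log(1+b)+C_0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
For $b=0$, \eqref{eq:layer} follows from \eqref{eq:ML}. For $b>0$ set $a=b\,\reff V_n/V_{n-1}$. Draw a lattice $\Lambda'\subset\R^{n-1}$ of density $ae^{n\delta}$ from the invariant probability measure, and then draw $w$ uniformly from $\R^{n-1}/\Lambda'$. The lattice
\[
\Lambda=\{(x+jw,\ ja):x\in\Lambda',\ j\in\mathbb Z\}
\]
has NLD $\delta$. For each $j$, the expected number of nonzero lattice points in a subset of the $j$th hyperplane is $ae^{n\delta}$ times its $(n-1)$-dimensional volume. For $j=0$ this is Siegel's mean value theorem \cite{Sie}. For $j\ne0$ it holds because $jw$ is uniform modulo $\Lambda'$.

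Given $Z$, an error requires a nonzero lattice point in the closed ball of radius $R=\|Z\|$ about $Z$. The volume $A(y)$ of the section of this ball at height $y$ is unimodal in $y$, so
\[
a\sum_jA(ja)\le\int A+a\max A=V_nR^n+aV_{n-1}R^{n-1}.
\]
The expected number of such points is therefore at most $(R/\reff)^n+b(R/\reff)^{n-1}$. The minimum of this number and $1$ is at most $\min\{1,(R/r_b)^{n-1}\}$. Averaging over $Z$ shows that some lattice in the ensemble satisfies the error bound in \eqref{eq:layer}.

For every lattice in the ensemble, $U$ is uniform modulo $\Lambda$, so its last coordinate is uniform modulo $a$. Hence $\E U_n^2\ge a^2/12$. The ratio $V_n/V_{n-1}=\int_{-1}^1(1-y^2)^{(n-1)/2}dy$ decreases in $n$, so its square is at least $V_{n+1}/V_{n-1}=2\pi/(n+1)$. This gives $\K_{nn}\ge\pi b^2/6\ge b^2/2$, and Lemma~\ref{lem:diag} completes the proof of \eqref{eq:layer}.

For \eqref{eq:layerk}, let $h$ be the density of $n\log(\|Z\|/r_b)$ and let $\beta=1-1/n\ge2/3$. By \eqref{eq:h}, $(\log h)'\ge1-\rho_0>-1$ on $(-\infty,0]$. For $C_0\ge3$,
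\begin{align*}
P_e-\Pr\{\|Z\|>r_be^{-C_0/n}\}
&\le\int_{-\infty}^{-C_0}e^{\beta u}h(u)du-\int_{-C_0}^{-C_0+1}(1-e^{\beta u})h(u)du\\
&\le h(-C_0)\left[\frac{e^{-\beta C_0}}{\beta+1-\rho_0}-\frac1{2e}\right].
\end{align*}
Since $\beta+1-\rho_0\ge(2-\rho_0)/2$, the bracket is negative once $C_0$ is large in terms of $\rho_0$. Then $\reff e^{-\kappa/n}\ge r_be^{-C_0/n}$, which is \eqref{eq:layerk}.
\end{IEEEproof}

\section{Analysis and Asymptotics at Fixed NLD}\label{sec:nld}

Let $P_e(n,\delta;s)$ be the infimum of $P_e(\Lambda)$ over $n$-dimensional lattices with NLD $\delta$ and excess at least $s$.

\begin{theorem}\label{thm:nld}
Fix $\delta_{cr}<\delta<\delta^*$. As $n\to\infty$, uniformly for $0\le s\le e^{\sqrt n}$,
\[
P_e(n,\delta;s)=\Theta\Big((1+s)^{(\mu-1)/2}\,n^{-\mu/2}e^{-nE_{sp}(\delta)}\Big).
\]
\end{theorem}
\begin{IEEEproof}
We first evaluate the sphere bound at NLD $\delta+x/n$, where $x=O(\sqrt n)$. By Stirling's formula, the corresponding ratio $\rho=\reff^2/(n\sigma^2)$ satisfies
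\[
\log\rho=\log\mu+\frac{\log n-2x+O(1)}n .
\]
The derivative of $y\mapsto\Psi(e^y)$ at $\log\mu$ is $\mu-1$. Taylor's formula gives $\frac n2\Psi(\rho)=nE_{sp}+\frac{\mu-1}2(\log n-2x)+O(1)$. By \eqref{eq:tail},
\begin{equation}\label{eq:shift}
P_e^{SB}(n,\delta+x/n)=\Theta\big(e^{(\mu-1)x}n^{-\mu/2}e^{-nE_{sp}}\big).
\end{equation}

The claimed lower bound tends to zero, so it holds for lattices with $P_e>\bar\eps_n$. For the other lattices, use Theorem~\ref{thm:conv1} and \eqref{eq:shift} with $x=\frac12\log(1+s)-\log500$.

For the upper bound, apply Theorem~\ref{thm:ach} with $b=2\sqrt{1+s}$ and a fixed $\rho_0\in(\mu,2)$. Its hypotheses hold for large $n$, since $r_b\le\reff$ and $\reff^2/(n\sigma^2)\to\mu$. The lattice has excess at least $s$ and $\kappa\le\frac12\log(1+s)+O(1)$. Now use \eqref{eq:shift} again.
\end{IEEEproof}

\begin{cor}
Fix $\delta_{cr}<\delta<\delta^*$. If lattices $\Lambda_n$ of NLD $\delta$ satisfy $P_e(\Lambda_n)=o(n^{-1/2}e^{-nE_{sp}})$, then $G(\Lambda_n)\to\frac1{2\pi e}$. On the other hand, for every $c>0$ there are lattices of NLD $\delta$ with $P_e(\Lambda_n)\le cn^{-1/2}e^{-nE_{sp}}$ for large $n$ and $\liminf G(\Lambda_n)>\frac1{2\pi e}$.
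\end{cor}
\begin{IEEEproof}
We have $G\to\frac1{2\pi e}$ if and only if $s(\Lambda_n)=o(n)$. For fixed $\eta>0$ and large $n$, Theorem~\ref{thm:nld} shows that $P_e(n,\delta;\eta n)$ has order $\eta^{(\mu-1)/2}n^{-1/2}e^{-nE_{sp}}$, with constants independent of $\eta$. Both claims follow.
\end{IEEEproof}

\section{Asymptotics for Fixed Error Probability}\label{sec:eps}

Fix $\eps\in(0,1)$. Implied constants in this section may depend on $\eps$.

\subsection{The Third-Order Term}
Let $\delta_\eps(n;s)$ be the supremum of the NLD over $n$-dimensional lattices with $P_e\le\eps$ and excess at least $s$.

\begin{theorem}\label{thm:eps}
As $n\to\infty$, uniformly for $0\le s\le e^n$,
\[
\delta_\eps(n;s)=\delta^*-\sqrt{\frac1{2n}}\,Q^{-1}(\eps)+\frac1{2n}\log\frac n{1+s}+O\!\left(\frac1n\right).
\]
\end{theorem}
\begin{IEEEproof}[Proof of the direct part]
Let $b=2\sqrt{1+s}$ and $C_0=C_0(3/2)$, and choose $\delta$ by
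\[
n\delta=n\delta_\eps^{SB}(n)-\frac n{n-1}\log(1+b)-C_0 .
\]
Then $\Pr\{\|Z\|>r_be^{-C_0/n}\}=\eps$. So $r_b$ does not depend on $s$, and $r_b^2/(n\sigma^2)\to1$. For large $n$, Theorem~\ref{thm:ach} and \eqref{eq:equiv} give a lattice with NLD $\delta$, excess at least $s$ and $P_e\le\eps$. Since $s\le e^n$, we have $\frac n{n-1}\log(1+b)=\frac12\log(1+s)+O(1)$. Now apply \eqref{eq:SBeps}.
\end{IEEEproof}
\begin{IEEEproof}[Proof of the converse part]
For large $n$ we have $\eps\le\bar\eps_n$. By \eqref{eq:equiv} and Theorem~\ref{thm:conv1}, every lattice with $P_e\le\eps$ satisfies
\begin{equation}\label{eq:convEps}
n\delta\le n\delta_\eps^{SB}(n)-\tfrac12\log(1+s(\Lambda))+\log500 .
\end{equation}
Again apply \eqref{eq:SBeps}.
\end{IEEEproof}

The next statement measures a lattice against the expansion obtained from the typicality bound in \cite{IZF}, which corresponds to $c_n=O(1)$.

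\begin{cor}
For lattices $\Lambda_n$ with $P_e(\Lambda_n)\le\eps$, write
\[
n\delta(\Lambda_n)=n\delta^*-\sqrt{n/2}\,Q^{-1}(\eps)+c_n .
\]
Then $G(\Lambda_n)/G_n^*=1+O(e^{-2c_n})$. In particular:
\begin{itemize}
\item If $c_n\to\infty$, then $G(\Lambda_n)\to\frac1{2\pi e}$.
\item If the lattices attain \eqref{eq:IZF}, then $G(\Lambda_n)/G_n^*=1+O(1/n)$.
\end{itemize}
For every constant $M$ there are such lattices with $c_n\ge M$ for large $n$ and $\liminf G(\Lambda_n)>\frac1{2\pi e}$.
\end{cor}
\begin{IEEEproof}
By \eqref{eq:convEps} and \eqref{eq:SBeps}, $s(\Lambda_n)=O(ne^{-2c_n})$. For the last claim, take $s=\eta n$ in Theorem~\ref{thm:eps} with $\eta>0$ small.
\end{IEEEproof}

\subsection{Lattices of Limited Elongation}
Let $\delta_\eps(n;s,L)$ be defined as above, with the further constraint $L(\Lambda)\le L$.

\begin{theorem}\label{thm:L}
There are constants $L_0,c_0>0$ such that, as $n\to\infty$, uniformly for $L\ge L_0$ and $\log n\le s/L\le c_0n/\log L$,
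\[
\delta_\eps^{SB}(n)-\delta_\eps(n;s,L)=\Theta\!\left(\frac{s\log L}{nL}\right).
\]
\end{theorem}
\begin{IEEEproof}[Proof of the direct part]
We take a product of two good lattices and stretch one factor. Let $C_0=C_0(3/2)$, $L_1=2\cdot500^2e^{2C_0}$ and $L_0=24L_1$. For a large constant $M\ge L_0$, put
\[
c_0=\frac1{4M},\qquad j=\lceil Ms/L\rceil,\qquad m=n-j,\qquad q=\frac L{2L_1}\ge12 .
\]
Then $j\ge M\log n$ and $j\log L\le n/2$. In particular $m\ge n/2$ and $q^{j/n}\le2$.

Theorem~\ref{thm:ach} with $b=0$ gives two lattices of redundancy at most $C_0$:
\begin{itemize}
\item $\Lambda_1\subset\R^m$ has NLD $\delta_1=\delta^{SB}_{\eps-1/n}(m)-C_0/m$. Its error probability is at most $\eps-1/n$.
\item $\Lambda_2\subset\R^j$ has squared effective radius $\frac32j\sigma^2$. By \eqref{eq:tail} its error probability is exponentially small in $j$, hence at most $1/n$ when $M$ is large.
\end{itemize}
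By Theorem~\ref{thm:conv1} and Lemma~\ref{lem:diag}, their normalized covariances $\K_1,\K_2$ have norm at most $L_1$. Rescale $\Lambda_2$ to have NLD $\delta_1-\frac12\log q$. For large $n$ this is an enlargement, because $\delta_1\to\delta^*$ while the original NLD tends to $\delta^*-\frac12\log\frac32$. The product $\Lambda=\Lambda_1\times\Lambda_2$ therefore has $P_e\le\eps$. Its NLD is $\delta=\delta_1-\frac j{2n}\log q$, and
\[
\K=q^{-j/n}\operatorname{diag}\Big(\frac{G_m^*}{G_n^*}\K_1,\ q\frac{G_j^*}{G_n^*}\K_2\Big).
\]
The two ratios of NSMs lie in $[\frac23,\frac32]$, so $L(\Lambda)\le\frac32qL_1\le L$. The second block has trace at least $qj/3$. Lemma~\ref{lem:diag} gives $s(\Lambda)\ge qj/6-j\ge qj/12\ge s$. Finally, \eqref{eq:SBeps} gives $n\delta_1=n\delta_\eps^{SB}(n)+O(1+j/\sqrt n)$. Hence $n(\delta_\eps^{SB}(n)-\delta)=O(j\log L)$, as required.
\end{IEEEproof}
\begin{IEEEproof}[Proof of the converse part]
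The function $L/\log(eL)$ increases on $[1,\infty)$. So \eqref{eq:c2a} gives $1+\kappa\ge s\log(eL)/(CL)$ for every admissible lattice. The right side tends to infinity, and \eqref{eq:equiv} completes the proof.
\end{IEEEproof}

\section{Volume-to-Noise Ratio Analysis}\label{sec:vnr}

The volume-to-noise ratio $\mu(\Lambda,\eps)$ is the value of $\mu$ at the noise variance for which $P_e(\Lambda)=\eps$. A capacity-achieving sequence has $\mu(\Lambda_n,\eps)\to1$. The sphere bound reads $\mu(\Lambda,\eps)\ge\mu_n^{SB}(\eps)$, where $\mu_n^{SB}(\eps)=e^{2(\delta^*-\delta_\eps^{SB}(n))}\to1$. Let $\omega(\Lambda)=nL(\Lambda)/\tr\K$ be the ratio of the largest principal variance of the cell to the average one. White lattices have $\omega=1$.

\begin{theorem}\label{thm:vnr}
For $n\ge2$ and $0<\eps\le\bar\eps_n$, every lattice satisfies
\begin{equation}\label{eq:vnr}
1-\frac{G_n^*}{G(\Lambda)}\le C\,\omega(\Lambda)\left(\frac12\log\frac{\mu(\Lambda,\eps)}{\mu_n^{SB}(\eps)}+\frac1n\right),
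\end{equation}
with the constant $C$ of Theorem~\ref{thm:conv2}. If $\mu(\Lambda_n,\eps)\to1$ for one fixed $\eps\in(0,1)$, then all but $o(n)$ eigenvalues of $\K$ are $1+o(1)$. If in addition $\omega(\Lambda_n)$ is bounded, then $G(\Lambda_n)\to\frac1{2\pi e}$.
\end{theorem}
\begin{IEEEproof}
When $P_e=\eps$ we have $\kappa=\frac n2\log(\mu(\Lambda,\eps)/\mu_n^{SB}(\eps))$. Also $L(\Lambda)=\omega(1+s/n)$ and $1-G_n^*/G=s/(n+s)$, where $s=s(\Lambda)$. Substituting these in \eqref{eq:c2a} gives \eqref{eq:vnr}. If $\mu(\Lambda_n,\eps)\to1$, then $\kappa=o(n)$, and the two conclusions follow from \eqref{eq:c2b} and \eqref{eq:vnr}.
\end{IEEEproof}

Notes:
\begin{itemize}
\item A lattice whose automorphism group acts irreducibly on $\R^n$ is white, since the eigenspaces of $\K$ are invariant. For such families, a proof that they achieve capacity also proves that they are asymptotically optimal quantizers.
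\item The hypothesis on $\omega$ cannot be dropped. Theorem~\ref{thm:eps} with $s=n^2$ gives lattices that attain the capacity and the dispersion at error probability $\eps$, while $G\to\infty$.
\end{itemize}

\section{Summary}\label{sec:sum}

In the ranges of Theorems~\ref{thm:nld} and~\ref{thm:eps}, requiring excess $s$ shifts the sphere bound by $\frac12\log(1+s)+O(1)$ nats per block, and layered lattices attain the shifted bound. Consequently, the gains of the ML bound of \cite{IZF} over the typicality bound and over Poltyrev's bound are available only to lattices that are asymptotically optimal quantizers. For white lattices, achieving capacity already forces this property.

Our constants are large, so the converses are not intended for numerical use in small dimensions. We have not determined the $O(1/n)$ term in Theorem~\ref{thm:eps}, or the analogue of Theorem~\ref{thm:nld} at and below $\delta_{cr}$. We make no claim for non-lattice constellations.

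\appendix[Proof of Theorem~\ref{thm:ent}]

We may assume that $f$ has compact support. Indeed, its normalized restrictions to large centered balls are even and log-concave, and their covariance, relative entropy and Bhattacharyya distance converge to those of $f$ by dominated convergence. Below, $|\cdot|$ is the Hilbert--Schmidt norm.

\subsection{Setting and Known Facts}
Let $X\sim f$, let $W$ be an independent Brownian motion, and observe $Y_\tau=\tau X+W_\tau$. The posterior density of $X$ at time $\tau$ is proportional to $f(x)e^{\langle Y_\tau,x\rangle-\tau\|x\|^2/2}$. Denote its mean by $a_\tau$, its covariance by $A_\tau$, and its third central moments by $\xi_{ijk}$. The equations of stochastic localization \cite{Eld,KL} state that $\tilde W_\tau=Y_\tau-\int_0^\tau a_u\,du$ is a Brownian motion, and that
\begin{equation}\label{eq:SL}
da_\tau=A_\tau\,d\tilde W_\tau,\qquad
d(A_\tau)_{ij}=\sum_k\xi_{ijk}\,d\tilde W_{\tau,k}-(A_\tau^2)_{ij}\,d\tau .
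\end{equation}
All coefficients are bounded, by compactness of the support.

The posterior is $\tau$-uniformly log-concave, meaning that it is $e^{-\tau\|x\|^2/2}$ times a log-concave function. By Pr\'ekopa's theorem, so are its marginals. The Brascamp--Lieb inequality gives $A_\tau\preceq I/\tau$. Klartag's improved Lichnerowicz inequality \cite{Kla} states that a $\tau$-uniformly log-concave law with covariance at most $\lambda I$ satisfies, for smooth $p$,
\begin{equation}\label{eq:Lich}
\operatorname{Var}p\le\sqrt{\lambda/\tau}\ \E\|\nabla p\|^2 .
\end{equation}

We also use F\"ollmer's representation of relative entropy; see \cite{Leh,EM}. Let $B$ be a Brownian motion on $[0,1]$.
\begin{itemize}
\item[(F1)] For every progressively measurable drift $u$, the law of $B_1+\int_0^1u_t\,dt$ has relative entropy at most $\frac12\E\int_0^1\|u_t\|^2dt$ with respect to $\varphi$.
\item[(F2)] Let $\nu$ be a bounded, compactly supported density. There is such a drift $v$ for which $X_t=B_t+\int_0^tv$ satisfies $X_1\sim\nu$, with equality in (F1). Given $X_1$, the process $X_t$ is a Brownian bridge. The drift is $v_t=(\E[X_1|X_t]-X_t)/(1-t)$, and it is a martingale on $[0,1)$.
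\end{itemize}
For compact support, the drift in (F2) is Lipschitz in $X_t$ on each interval $[0,t_0]$ with $t_0<1$. The construction can therefore be made on any given $B$.

For $f=\varphi$ the posterior covariance would be $\beta_\tau I$, where $\beta_\tau=1/(1+\tau)$. We measure the deviation from it by
\[
m(\tau)=\E|A_\tau-\beta_\tau I|^2,\qquad S=\int_0^\infty\tau\,m(\tau)\,d\tau .
\]

\subsection{The Bhattacharyya Distance Controls Large Times}
\begin{lem}\label{lem:large}
We have $2D(f\|\varphi)=S+\int_0^\infty m(\tau)d\tau$ and $S\le8\Bh(f)$.
\end{lem}
\begin{IEEEproof}
Let $v$ and $X_t$ be given by (F2) for $f$, and let $J(t)=\E\|v_t\|^2$. Put $t=\tau/(1+\tau)$. The pair $(X_t/(1-t),X_1)$ has the law of $(Y_\tau,X)$, so $v_t$ has the law of $(1+\tau)a_\tau-Y_\tau$. This last process starts at zero because $f$ is even. By \eqref{eq:SL}, its differential is $((1+\tau)A_\tau-I)d\tilde W_\tau$. Hence $J(0)=0$ and $dJ=(1+\tau)^2m(\tau)d\tau$. Therefore
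\[
2D(f\|\varphi)=\int_0^1J\,dt=\int_0^1(1-t)\,dJ=\int_0^\infty(1+\tau)m(\tau)d\tau .
\]

For a drift $u$, put $\bar u=\int_0^1u_t\,dt$ and define the seminorm
\[
[u]^2=\E\int_0^1\|u_t-\bar u\|^2dt=\E\int_0^1\|u_t\|^2dt-\E\|\bar u\|^2 .
\]
Since $v$ is a martingale, $\E\|\bar v\|^2=2\int(1-t)J\,dt=\int(1-t)^2dJ$. Thus $[v]^2=\int t(1-t)\,dJ=S$.

Let $\nu=e^{\Bh(f)}\sqrt{f\varphi}$. This is a bounded, compactly supported density, and
\begin{equation}\label{eq:sum}
D(\nu\|f)+D(\nu\|\varphi)=2\Bh(f).
\end{equation}
Let $v'$ and $X'_1\sim\nu$ be given by (F2), using the same $B$. For $0<\eta<1$ let $X^\eta=(1-\eta)X_1+\eta X_1'$, and write $\pi_\eta$ for its law. By (F1), by log-concavity of $f$, and by expanding the square, respectively,
\begin{align*}
D(\pi_\eta\|\varphi)&\le(1-\eta)D(f\|\varphi)+\eta D(\nu\|\varphi)-\tfrac{\eta(1-\eta)}2\,\E\!\int_0^1\|v_t-v'_t\|^2dt,\\
-\E\log f(X^\eta)&\le-(1-\eta)\E\log f(X_1)-\eta\,\E\log f(X_1'),\\
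\E\log\varphi(X^\eta)&=(1-\eta)\E\log\varphi(X_1)+\eta\,\E\log\varphi(X_1')+\tfrac{\eta(1-\eta)}2\,\E\|\bar v-\bar v'\|^2 .
\end{align*}
All terms are finite. Adding the three lines gives
\[
0\le D(\pi_\eta\|f)\le\eta D(\nu\|f)-\tfrac{\eta(1-\eta)}2[v-v']^2 .
\]
Divide by $\eta$ and let $\eta\to0$ to get $[v-v']^2\le2D(\nu\|f)$. Also $[v']^2\le2D(\nu\|\varphi)$. By \eqref{eq:sum}, $S=[v]^2\le2[v-v']^2+2[v']^2\le8\Bh(f)$.
\end{IEEEproof}

\subsection{Large Eigenvalues at Small Times}
It remains to bound $\int m$ by $S$, which gives little weight to small $\tau$. The next lemma follows Guan's method \cite{Guan}. The difference is that its right side involves $m$ rather than the dimension. From here on, $\lambda_i$ are the eigenvalues of $A_\tau$.

\begin{lem}\label{lem:small}
There is an absolute constant $C_2$ such that, for $0<\tau\le1/L$,
\[
\E\sum_{i:\,\lambda_i\ge6L}\lambda_i^3\le C_2L^2\int_0^\tau m(u)\,du .
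\]
\end{lem}
\begin{IEEEproof}
Work in an eigenbasis of $A_\tau$. Fix $k$, and let $H$ be the matrix $(\xi_{ijk})_{i,j}$ restricted to the indices with $\lambda_i,\lambda_j\le\lambda_k$. Let $\tilde X$ be the projection of $X-a_\tau$ onto these coordinates. Under the posterior, $|H|^2$ is the covariance of $\tilde X_k$ and $\langle H\tilde X,\tilde X\rangle$. By \eqref{eq:Lich}, the latter has variance at most $4\sqrt{\lambda_k/\tau}\,\lambda_k|H|^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:third}
\sum_{i,j:\ \lambda_i,\lambda_j\le\lambda_k}\xi_{ijk}^2=|H|^2\le4\tau^{-1/2}\lambda_k^{5/2}.
\end{equ```
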